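\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FPR}{FPR}
\DeclareMathOperator{\FNR}{FNR}
\DeclareMathOperator{\logit}{logit}

\title{It's Super Effective: \\ Fairness Criteria Force Impossibility Exponentially Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite checklist cannot certify that a score is fair, but it can demand something close to impossible. When base rates differ, a calibrated score that passes the best $m$ criteria of the Pok\'emon theorem must be nearly perfect, with error $O(m^{-1/2})$. We find the true rate. The worst-case error is $\exp(-\Theta(m\sqrt{\Delta}))$, where $\Delta$ is the gap between the base rates. It thus falls exponentially, yet never reaches zero. The other two classical impossibilities arrive at different speeds, $\Theta(1/m)$ and $\Theta(\log m/m^2)$. The choice of criteria matters as well. Equal error rates at the best $m$ thresholds give only $\exp(-\Theta(m\Delta))$, while finitely many leading eigendirections of a Gaussian kernel force an exactly perfect score.
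\end{abstract}

\section{Introduction}

Kleinberg, Mullainathan and Raghavan \citep[KMR;][]{kmr} proved that when two groups have different base rates, only a perfect risk score can be calibrated in both and also treat them alike within each outcome class. This is one of three classical impossibilities, one for each pair among independence, separation and sufficiency \citep{barocas}. These notions concern entire distributions. An audit checks only finitely many numbers.

\citet{smola} study what such an audit achieves. Their Pok\'emon theorem says that some difference between the groups can always escape it. They single out a best checklist of length $m$, the leading eigendirections of the pooled covariance operator, and show that it brings back all three impossibilities up to an error of order $m^{-1/2}$. This is slow. At the base-rate gap of COMPAS, their bound needs more than half a million criteria to push the error of a calibrated score below $1\%$. \emph{How quickly do the impossibilities really arrive?}

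The answer cannot be read off the residual unfairness, which may be as large as $1/m$. Nor can we study one fixed list of test functions, because the best criteria depend on the score. A designer can add rare score values whose only purpose is to draw the criteria away from the place where the groups differ. We show that such decoys always work, but only if they are spread over many orders of magnitude, and that this makes the score exponentially close to perfect. For the gap of COMPAS, 25 criteria suffice for $1\%$. This leaves a second question: \emph{can finitely many of the best criteria ever force exact perfection?}

Our contributions are as follows, with $\Delta$ the gap between the base rates.
\begin{enumerate}[leftmargin=1.5em, itemsep=1pt]
\item \textbf{What the Best Criteria Catch.} They match the groups' average scores to within $O(\log m/m^2)$. They also match the \emph{ratio} of the averages, unless both are exponentially small (Section~\ref{sec:catch}).
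\item \textbf{Exponential KMR.} A calibrated score that passes the best $m$ criteria of separation has error at most $9e^{-m\sqrt{\Delta}}/\Delta$. We construct scores showing that the exponent is right up to a constant factor (Section~\ref{sec:kmr}).
\item \textbf{The Other Two Impossibilities.} These arrive at the rates $\log m/m^2$ and $1/m$, and both rates are attained (Section~\ref{sec:others}).
\item \textbf{Other Criteria.} With a Gaussian kernel, $O(\log(1/\Delta)/\log\log(1/\Delta))$ of the best criteria force an exactly perfect score. We also find the exact exponent for thresholds (Section~\ref{sec:criteria}).
\end{enumerate}

\section{Background}

\subsection{Scores and Calibration}

We consider any joint distribution of a score $S\in[0,1]$, an outcome $Y\in\{0,1\}$ and a group $G\in\{a,b\}$. The base rates $p_g:=\Pr[Y=1\mid G=g]$ satisfy $0<p_b<p_a<1$, and we set
\[
\Delta:=p_a-p_b,\qquad \Lambda:=\logit p_a-\logit p_b,\qquad \logit p:=\log\frac{p}{1-p}.
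\]
Let $P_g$ be the distribution of $S$ in group $g$, and $P_{y,g}$ its distribution in group $g$ given $Y=y$. The \emph{error} of the score is $\err_g:=\E[|S-Y|\mid G=g]$. Its error rates are $\FPR_g:=\int s\,dP_{0,g}$ and $\FNR_g:=\int(1-s)\,dP_{1,g}$.

Independence requires $P_a=P_b$, and separation requires $P_{y,a}=P_{y,b}$ for both $y$. Sufficiency requires $\E[Y\mid S,G]=f(S)$ for some $f$, and calibration requires this with $f(s)=s$. For a calibrated score, the single number $V_g:=\E[S(1-S)\mid G=g]$ determines all three errors \citep[cf.][]{pleiss}:
\begin{equation}\label{eq:cal}
\FPR_g=\frac{V_g}{1-p_g},\qquad \FNR_g=\frac{V_g}{p_g},\qquad \err_g=2V_g .
\end{equation}

\subsection{The Best $m$ Criteria}

Like \citet{smola}, we use the kernel $\min(s,s')$ on scores, unless we say otherwise. Its reproducing kernel Hilbert space $\Hs$ consists of the absolutely continuous $f$ with $f(0)=0$ and $\|f\|^2:=\int_0^1 f'(t)^2\,dt<\infty$. The mean embedding $\mu_P$ is defined by $\inner{f}{\mu_P}=\int f\,dP$, and its derivative is $t\mapsto P((t,1])$.

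Given two distributions $P,P'$ on $[0,1]$, let $Q:=\frac12(P+P')$. The covariance operator $\Sigma$ is defined by $\inner{f}{\Sigma f}=\Var_Q f$. It has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\ldots$. For $m\ge1$, the pair \emph{passes the best $m$ criteria} if
\[
\int e_j\,dP=\int e_j\,dP'\qquad\text{for } j=1,\ldots,m .
\]
Our results do not depend on how ties between eigenvalues are broken. Passing is invariant under the reflection $s\mapsto 1-s$, which preserves variances and $\int f'^2$.

A score passes the best $m$ criteria of independence if $(P_a,P_b)$ passes, and those of separation if $(P_{y,a},P_{y,b})$ passes for both $y$. We write $\delta$ and $\delta_y$ for the differences between the mean embeddings of these pairs. The \emph{predictive signal} in group $g$ is $\omega_g:=\mu_{P_{1,g}}-\mu_{P_{0,g}}$.

\subsection{Related Work}

The closest result is Corollary C.2 of \citet{smola}. For scores that pass the best $m$ criteria of the notions named, and are calibrated where stated, it gives the middle column below.
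\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Notions & \citet{smola} & This paper\\
\hline
Separation, calibration & $\err_g\le 1/(\Delta\sqrt{m+1})$ & $\err_g\le 9e^{-m\sqrt\Delta}/\Delta$\\
Independence, calibration & $\Delta\le 1/\sqrt{m+1}$ & $\Delta\le(1+\log(m+1))/(m+1)^2$\\
Independence, separation & $\|\omega_g\|\le 2/(\Delta\sqrt{m+1})$ & $\|\omega_g\|\le\sqrt{2\log(6/\Delta)/\Delta}\,/(m+1)$\\
\hline
\end{tabular}
\end{center}
They also obtain the rate $m^{-\alpha/2}$ when $\lambda_j\asymp j^{-\alpha}$, and they give no lower bounds for these three problems. \citet{kmr} and \citet{pleiss} prove approximate impossibilities, and \citet{elzayn} an exact identity, in terms of the gaps between the groups' average scores. We bound those gaps for a checklist that does not test them. \citet{reich} show that calibration is compatible with equal error rates at one threshold; Proposition~\ref{prop:thresholds} treats $m$ thresholds.

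Our proofs adapt several known tools. The eigenproblem of $\Sigma$ is that of a vibrating string with mass distribution $Q$, and the bound $\lambda_j\le 1/(4j^2)$ goes back to \citet{krein}. \citet{steinerberger} bounds averages of oscillating functions by running heat flow for a logarithmic time, as we do. On smooth manifolds that logarithm can be removed \citep{carroll}; in our setting it cannot. We also use the $L^1$ contraction argument of \citet{brezis}, a weighted Hardy inequality \citep{muckenhoupt}, and the locality of banded matrices \citep{demko}. For smooth kernels, \citet{belkin} uses approximation theory to study eigenvalues and eigenspaces under arbitrary measures, and Lemma~\ref{lem:smooth} is in that spirit.

\section{What the Best Criteria Catch}\label{sec:catch}

The impossibilities that involve calibration rest on average scores. The average is in general not among the best $m$ criteria. \emph{How well do they control it?}

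\begin{theorem}[Average scores]\label{thm:means}
Let $P$ and $P'$ pass the best $m$ criteria, and let $A$ and $A'$ be their means.
\begin{enumerate}[label=(\roman*), itemsep=1pt]
\item $|A-A'|\le(1+\log(m+1))/(m+1)^2$.
\item If $|A-A'|\ge\theta\,(A+A')$ for some $\theta>0$, then $|A-A'|\le\frac92\,e^{-m\sqrt\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $\lambda:=\lambda_{m+1}$ and $L:=\log(1/(4\lambda))$. Smoothing the function $s$ by the heat flow of $Q$ for time $t$ moves it by at most $2t$ in $L^1(Q)$, and damps its unchecked part by $e^{-t/\lambda}$. This gives $|A-A'|\le2\lambda(L+2)$, and Krein's bound yields~(i). For~(ii), the $m$ leading eigenvalues must be produced by about $L$ orders of magnitude of the score. Fitting them in costs a mean of order at least $\lambda m^2/L$. The relative gap is therefore $O(L^2/m^2)$, so it can reach $\theta$ only if $L$ is of order at least $m\sqrt\theta$ (Appendix~\ref{app:catch}).
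\end{proof}

\paragraph{Implications.}
Part~(i) is nearly the square of the residual unfairness $\|\mu_P-\mu_{P'}\|$, which can be of order $1/m$. Part~(ii) still has force when the averages are far smaller than that: the same checklist detects a fixed ratio between them all the way down to exponentially small values.

\section{Exponential KMR}\label{sec:kmr}

\subsection{Upper Bound}

Calibration forces exactly the kind of relative gap that Theorem~\ref{thm:means}(ii) detects.

\begin{lemma}[Relative gap]\label{lem:gap}
For any $V_a,V_b\ge0$, one of the pairs $(x,x')=\bigl(\frac{V_a}{1-p_a},\frac{V_b}{1-p_b}\bigr)$ and $(x,x')=\bigl(\frac{V_b}{p_b},\frac{V_a}{p_a}\bigr)$ satisfies $|x-x'|\ge\Delta\,(x+x')$.
\end{lemma}

\begin{proof}
This is clear if $V_aV_b=0$. Otherwise the two ratios $x/x'$ have product $e^\Lambda$, so one is at least $e^{\Lambda/2}$. For that pair, $(x-x')/(x+x')\ge\tanh(\Lambda/4)$. If $z$ is the average of $\logit p_a$ and $\logit p_b$, then $\Delta=\sinh(\Lambda/2)/(\cosh(\Lambda/2)+\cosh z)\le\tanh(\Lambda/4)$.
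\end{proof}

\begin{theorem}[Exponential KMR]\label{thm:upper}
A calibrated score that passes the best $m$ criteria of separation has, in each group,
\[
\err_g\;\le\;\frac{9}{\Delta}\,e^{-m\sqrt\Delta}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:cal} and Lemma~\ref{lem:gap}, either the two false-positive rates or the two false-negative rates differ by at least $\Delta$ times their sum. Apply Theorem~\ref{thm:means}(ii) with $\theta=\Delta$, to $S$ given $Y=0$ in the first case and to $1-S$ given $Y=1$ in the second. That sum is then at most $\frac{9}{2\Delta}e^{-m\sqrt\Delta}$. By~\eqref{eq:cal}, it is at least $V_g=\err_g/2$.
\end{proof}

Exact calibration is not needed. With $\zeta_g:=p_g-\E[S\mid G=g]$, every score that passes the best $m$ criteria of separation satisfies (Appendix~\ref{app:robust})
\begin{equation}\label{eq:robust}
\Delta\cdot\err_g\;\le\;2|\zeta_a-\zeta_b|+9e^{-m\sqrt\Delta/2}.
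\end{equation}

\subsection{Lower Bound}

\emph{Could the error fall faster still, or vanish at some finite $m$?}

\begin{theorem}[The exponent is attained]\label{thm:lower}
For every $p_*\in(0,\frac12)$ there is a constant $C$ with the following property. For all base rates $p_*\le p_b<p_a\le1-p_*$ and all $m\ge1$, some calibrated score with finitely many values passes the best $m$ criteria of separation and has, in both groups,
\[
\err_g\;\ge\;\Delta^{C}e^{-Cm\sqrt\Delta}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Among individuals with $Y=0$, place $m$ decoy values near zero, with spacings that grow by the factor $1+\sqrt\Delta$ and masses that shrink by the same factor. They occupy all $m$ criteria at some eigenvalue level $\lambda$, and add $O(\lambda m/\sqrt\Delta)$ to the average score. Above them, place $n$ values whose spacings double and whose masses halve, each slightly too light to attract a criterion. The groups may differ freely on these, which moves their averages apart by order $\lambda n$. Calibration needs a relative gap of order $\Delta$, so $n$ of order $m\sqrt\Delta$ is enough. The whole construction spans a factor of about $\exp(O(m\sqrt\Delta))$ in scale. A second set of decoys handles $Y=1$, and a fixed-point argument satisfies both classes at once (Appendices~\ref{app:complete}--\ref{app:lower}).
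\end{proof}

\paragraph{Implications.}
For base rates bounded away from 0 and 1, and all $m\ge2\log(9/\Delta)/\sqrt\Delta$, the largest error of a calibrated score that passes is $\exp(-\Theta(m\sqrt\Delta))$. An imperfect score always escapes the checklist, but the error it may keep halves every $\Theta(1/\sqrt\Delta)$ criteria on average.

\section{The Other Two Impossibilities}\label{sec:others}

Independence and calibration together require equal base rates. With $m$ criteria, a small gap survives.

\begin{theorem}[Independence and calibration]\label{thm:indcal}
If a calibrated score passes the best $m$ criteria of independence, then
\[
\Delta\;\le\;\frac{1+\log(m+1)}{(m+1)^2}.
\]
For every $m$, some such score attains this bound up to an absolute constant factor, with base rates bounded away from 0 and 1.
\end{theorem}

\begin{proof}[Proof sketch]
A calibrated score has mean $p_g$ in group $g$, so the bound is Theorem~\ref{thm:means}(i). Equally spaced decoys followed by about $\log_2 m$ light values attain it (Appendix~\ref{app:others}).
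\end{proof}

Independence and separation together remove all predictive signal. With $m$ criteria, some remains.

\begin{theorem}[Independence and separation]\label{thm:indsep}
If a score passes the best $m$ criteria of both independence and separation, then in each group
\[
\|\omega_g\|\;\le\;\frac{1}{m+1}\sqrt{\frac{2\log(6/\Delta)}{\Delta}} .
\]
For all base rates and all $m$, some such score has $\|\omega_g\|=1/(\sqrt2\,\pi(m+1))$.
\end{theorem}

\begin{proof}[Proof sketch]
The smoothing argument of Theorem~\ref{thm:means} applies to the function $\omega_g$ as well as to $s$. It shows that $\omega_g$ is nearly orthogonal to $\delta$, $\delta_0$ and $\delta_1$, although $\Delta\,\omega_g$ is a combination of them. A cosine perturbation of the uniform distribution gives the example (Appendix~\ref{app:others}).
\end{proof}

\paragraph{Implications.}
The three impossibilities have different rates, but about $\Delta^{-1/2}$ criteria, up to logarithms, are enough for each to take effect. The earlier bounds needed $\Delta^{-2}$. At the COMPAS gap $\Delta=0.132$ reported by \citet{smola}, four criteria of independence already exclude every calibrated score.

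\section{Other Criteria}\label{sec:criteria}

\paragraph{Smooth kernels.}
The decoys of Theorem~\ref{thm:lower} work because the kernel $\min(s,s')$ is local: criteria spent on one range of scores say little about another. For a Gaussian kernel this is false, and the answer to our second question changes.

\begin{theorem}[Exact KMR from finitely many criteria]\label{thm:gauss}
Define the best $m$ criteria with the kernel $\exp(-(s-s')^2/(2\beta^2))$, and let
\[
\gamma_m:=\binom{m+2}{2}\,\frac{\sqrt{(2m+1)!!}}{(m+1)!\,\beta^{m+1}}\,\sqrt{\beta^2+\tfrac14}\;e^{1/(8\beta^2)}.
\]
If $\gamma_m<\Delta$, every calibrated score that passes the best $m$ criteria of separation has $S=Y$ almost surely.
\end{theorem}

\begin{proof}[Proof sketch]
Whenever $Q$ has more than $m+1$ support points, however they are placed and weighted, every unit function orthogonal to the criteria has a uniformly small derivative. The criteria therefore control ratios of suitably weighted error rates, however small the rates are. This contradicts Lemma~\ref{lem:gap} unless the rates vanish (Appendix~\ref{app:gauss}).
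\end{proof}

For fixed $\beta$, $\gamma_m=m^{-m/2}e^{O(m)}$, so $m=O(\log(1/\Delta)/\log\log(1/\Delta))$ suffices as $\Delta\to0$. For $\beta=1$ and $\Delta=0.132$, eleven criteria in each outcome class are enough.

\paragraph{Thresholds.}
An auditor may instead fix thresholds $t_1,\ldots,t_m$ and require that $\Pr[S>t_j\mid Y=y,G=g]$ not depend on $g$, for every $j$ and $y$.

\begin{proposition}[The best $m$ thresholds]\label{prop:thresholds}
There are $m$ thresholds for which every calibrated score that passes has $\err_g\le2e^{-(m-1)\Lambda/2}$. For any $m$ thresholds, some calibrated score passes and has $\err_g\ge\frac16\min(p_g,1-p_g)\,e^{-(m+1)\Lambda/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. The exponent per criterion is exactly $\Lambda/2$, which is of order $\Delta$ for base rates bounded away from 0 and 1. For small gaps, the eigendirections are thus faster than the best thresholds by a factor of order $1/\sqrt\Delta$.

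\paragraph{Sufficiency.}
The exact impossibility holds with sufficiency in place of calibration. With the kernel $\min(s,s')$, no approximate version of it does (Appendix~\ref{app:rest}).

\begin{proposition}[Sufficiency is not enough]\label{prop:suff}
For all base rates, all $m$ and all $\varepsilon\in(0,1)$, some score satisfies sufficiency with a nondecreasing $f$, passes the best $m$ criteria of separation, and has $f(S)=p_G$ with probability $1-\varepsilon$.
\end{proposition}

\section{Discussion}

\paragraph{Scope and open problems.}
We treat two groups and criteria that hold exactly in the population. The constants in the exponents of Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match, and we do not know the exact one. We have shown Theorem~\ref{thm:indsep} to be sharp in $m$ but not in $\Delta$, and we have no lower bound on the number of criteria in Theorem~\ref{thm:gauss}. It is also open how smooth a kernel must be for finitely many of its best criteria to force perfection.

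\paragraph{Impossibility comes before certification.}
KMR obtain their impossibility from one deliberately chosen criterion in each outcome class. Our results show that an auditor who never chooses it, and only follows the directions of largest variance, meets nearly the same conflict after a short list. In general, $m$ criteria certify a residual unfairness only of order $1/m$. By then they already demand an exponentially small error from any calibrated score. Whoever lengthens such a checklist must therefore decide early whether to give up calibration.

\appendix

\section{Proofs for Section~\ref{sec:catch}}\label{app:catch}

Throughout this appendix, $P$ and $P'$ pass the best $m$ criteria, $Q$ is their average, and $\delta:=\mu_P-\mu_{P'}$. We use $|P-P'|\le2Q$ repeatedly.

\subsection{Smoothing}

\begin{lemma}\label{lem:heat}
Let $f=\mu_U-\mu_{U'}$ for two probability distributions $U,U'$ on $[0,1]$. For every positive $\lambda\ge\lambda_{m+1}$,
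\[
|\inner{f}{\delta}|\;\le\;4\lambda\Bigl(1+\log_+\frac{\|f\|}{2\sqrt\lambda}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $H^1$ be the sum of $\Hs$ and the constants, and fix $\tau>0$. For $g\in H^1$, let $Rg$ be the unique minimizer of $\int(u-g)^2dQ+\tau\int u'^2$ over $u\in H^1$. The map $R$ is linear and is characterized by
\begin{equation}\label{eq:el}
\int(g-Rg)\,\varphi\,dQ=\tau\int_0^1(Rg)'\varphi'\,dt\qquad\text{for all }\varphi\in H^1 .
\end{equation}
Taking $\varphi=1$ shows that $R$ preserves $Q$-averages. Hence~\eqref{eq:el} says that $R=(\Sigma+\tau)^{-1}\Sigma$ modulo constants.

\emph{Two $L^1$ bounds.} Let $\chi(x):=\tanh(x/\epsilon)$. With $\varphi=\chi(Rg)$, the right side of~\eqref{eq:el} is nonnegative, so $\int Rg\cdot\chi(Rg)\,dQ\le\int|g|\,dQ$. Letting $\epsilon\to0$ shows that $R$ is a contraction in $L^1(Q)$. With $g=f$ and $\varphi=\chi(f-Rf)$, we have $(f-Rf)'\varphi'\ge0$, so
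\[
\int(f-Rf)\,\varphi\,dQ\;\le\;\tau\int_0^1 f'\varphi'\,dt\;=\;\tau\int\varphi\,d(U-U')\;\le\;2\tau .
\]
Thus $\|f-Rf\|_{L^1(Q)}\le2\tau$. Since $f-R^kf=\sum_{j<k}R^j(f-Rf)$, it follows that
\[
\Bigl|\int(f-R^kf)\,d(P-P')\Bigr|\le4k\tau .
\]

\emph{The unchecked part.} Work modulo constants, and let $g$ be the component of $R^kf$ orthogonal to $e_1,\ldots,e_m$. On this subspace $\Sigma\le\lambda$, so $\|g\|\le(1+\tau/\lambda)^{-k}\|f\|$. The pair passes, so
\[
\Bigl|\int R^kf\,d(P-P')\Bigr|=\Bigl|\int g\,d(P-P')\Bigr|\le2\sqrt{\Var_Qg}\le2\sqrt\lambda\,\|g\| .
\]
Set $\tau=t/k$ and let $k\to\infty$. This gives $|\inner f\delta|\le4t+2\sqrt\lambda\,e^{-t/\lambda}\|f\|$ for all $t>0$, and by continuity for $t=0$. Choose $t=\lambda\log_+(\|f\|/(2\sqrt\lambda))$.
\end{proof}

\subsection{The Cost of $m$ Large Eigenvalues}

\begin{lemma}\label{lem:eig}
Suppose $\lambda:=\lambda_{m+1}>0$, and let $L:=\log(1/(4\lambda))$. Then
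\[
\lambda\le\frac1{4(m+1)^2}\qquad\text{and}\qquad\int s\,dQ\;\ge\;\frac{4\lambda m^2}{3L}.
\]
\end{lemma}

\begin{proof}
The graph of the distribution function of $Q$, with its jumps filled in, is a monotone curve from $(0,0)$ to $(1,1)$. Cutting it into arcs splits $Q$ into pieces. An arc of width $\ell_i$ and height $q_i$ gives a piece of mass $q_i$ on an interval $I_i$ of length $\ell_i$, and these intervals overlap only at endpoints.

Suppose there are at most $m+1$ arcs, each with $q_i\ell_i\le4\nu$. The functions $f\in\Hs$ with the same average on all pieces of positive mass form a subspace of codimension at most $m$. On it,
\[
\Var_Qf\le\sum_i\frac{q_i}4\Bigl(\max_{I_i}f-\min_{I_i}f\Bigr)^2\le\sum_i\frac{q_i\ell_i}4\int_{I_i}f'^2\le\nu\|f\|^2 ,
\]
so $\lambda\le\nu$ by the min--max principle.

Now fix $0<\nu<\lambda$. Walk along the curve from $(0,0)$, and cut whenever the width times the height of the current arc reaches $4\nu$. By the previous paragraph, at least $m+1$ arcs are completed. Cauchy--Schwarz gives $2(m+1)\sqrt\nu=\sum_{i\le m+1}\sqrt{q_i\ell_i}\le1$, which proves the first bound as $\nu\uparrow\lambda$.

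Let $s_i$ be the right endpoint of $I_i$, and $T_i:=\log(s_i/s_{i-1})$ for $2\le i\le m+1$. Since $s_1=\ell_1\ge4\nu$, we have $\sum_iT_i\le\log(1/(4\nu))$. Using $1/(e^T-1)\ge1/T-1/2$ and Cauchy--Schwarz,
\[
\int s\,dQ\ge\sum_{i=2}^{m+1}q_is_{i-1}=\sum_{i=2}^{m+1}\frac{4\nu}{e^{T_i}-1}\ge\frac{4\nu m^2}{\log(1/(4\nu))}-2\nu m .
\]
Let $\nu\uparrow\lambda$, and use $m\lambda\le\operatorname{tr}\Sigma\le\int\min(s,s)\,dQ=\int s\,dQ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:means}}

The function $f(s)=s$ has norm 1 and is the difference between the embeddings of the point masses at 1 and at 0. Moreover $\inner f\delta=A-A'$. Lemma~\ref{lem:heat} with $\lambda=1/(4(m+1)^2)$ gives~(i).

For~(ii), if $\lambda_{m+1}=0$, letting $\lambda\to0$ in Lemma~\ref{lem:heat} gives $A=A'$. Otherwise take $\lambda=\lambda_{m+1}$, so that
\[
|A-A'|\le2\lambda(L+2)=\tfrac12(L+2)e^{-L}.
\]
The hypothesis and Lemma~\ref{lem:eig} give $|A-A'|\ge2\theta\int s\,dQ\ge8\theta\lambda m^2/(3L)$. Hence $\frac43\theta m^2\le L(L+2)\le(L+1)^2$, and
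\[
|A-A'|\,e^{m\sqrt\theta}\le\tfrac12(L+2)\exp\Bigl(-L+\tfrac{\sqrt3}2(L+1)\Bigr).
\]
The right side is largest at $L+2=1/(1-\sqrt3/2)$, where it is less than $4.3$. \qed

\section{Proofs for Section~\ref{sec:kmr}}

\subsection{Inexact Calibration}\label{app:robust}

We prove~\eqref{eq:robust}. Let $d_y:=\int s\,d(P_{y,a}-P_{y,b})$, and let $\bar g$ be the group other than $g$. Subtracting the equations $p_g-\zeta_g=p_g(1-\FNR_g)+(1-p_g)\FPR_g$ for the two groups gives the identity of \citet{smola},
\[
\Delta\,(\FNR_g+\FPR_g)=(\zeta_a-\zeta_b)+p_{\bar g}\,d_1+(1-p_{\bar g})\,d_0 .
\]
Let $E:=\max_g(\FNR_g+\FPR_g)$. Theorem~\ref{thm:means}(ii) with $\theta=\Delta/4$, applied to $S$ given $Y=0$ and to $1-S$ given $Y=1$, yields $|d_y|\le\Delta E/2+\frac92e^{-m\sqrt\Delta/2}$. Substituting gives $\Delta E\le2|\zeta_a-\zeta_b|+9e^{-m\sqrt\Delta/2}$, and $\err_g\le E$. \qed

\subsection{Hiding a Difference Behind Decoys}\label{app:complete}

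We build pairs of the form $Q\pm\sigma$, where $\sigma$ is a signed measure of total mass zero on the support of $Q$. They are probability distributions when $|\sigma|\le Q$. We say that $\sigma$ \emph{passes for $Q$} if $\int e_j\,d\sigma=0$ for $j\le m$.

Let $Q$ have masses $q_0,\ldots,q_N>0$ at points $0=x_0<\cdots<x_N\le1$, with $N>m$. \emph{Edge} $i$ is the interval $(x_{i-1},x_i)$, and its length is $\ell_i$. The \emph{flux} of $\sigma$ is $J(t):=\sigma((t,1])$. It takes a constant value $J_i$ on edge $i$, and $\sigma(\{x_i\})=J_i-J_{i+1}$ with $J_0=J_{N+1}=0$. We call the first $m$ edges the \emph{head} and the others the \emph{tail}. Norms of fluxes are taken in $L^2[0,1]$.

\begin{lemma}[Completion]\label{lem:complete}
Suppose that for some $\kappa>0$,
\[
\ell_i\min(q_{i-1},q_i)\ge\kappa\quad(1\le i\le m),\qquad (t-x_m)\,Q([t,1])\le\kappa/64\quad(t>x_m).
\]
Then $\lambda_m>\lambda_{m+1}$, and every flux $J_{\mathrm{tail}}$ on the tail extends in exactly one way to the flux of a measure that passes for $Q$. The extension satisfies
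\[
\sqrt{\ell_i}\,|J_i|\le4^{i-m}\,\|J_{\mathrm{tail}}\|/\sqrt3\qquad(1\le i\le m).
\]
It is linear in $J_{\mathrm{tail}}$, and jointly continuous in $J_{\mathrm{tail}}$ and the masses $q_i$.
\end{lemma}

\begin{proof}
Identify $\Hs$ with $L^2[0,1]$ by $f\mapsto f'$. The embedding of $\sigma$ is then its flux, and $\Sigma f$ is the flux of $(f-\int f\,dQ)\,Q$. So the range of $\Sigma$ is the $N$-dimensional space of fluxes. Let $K$ be the inverse of $\Sigma$ on this space. If $J$ is the flux of $hQ$, then $KJ$ is the derivative of the piecewise linear interpolant of $h$. Hence $K$ couples only adjacent edges, and
\[
\inner J{KJ}=\int h^2dQ=\sum_{i=0}^N\frac{(J_i-J_{i+1})^2}{q_i}.
\]

\emph{The spectral gap.} If $J$ is supported on the head, this sum is at most
\[
\sum_{i=1}^m2J_i^2\Bigl(\frac1{q_{i-1}}+\frac1{q_i}\Bigr)\le\frac4\kappa\|J\|^2 .
\]
Thus the compression of $K$ to the head has norm at most $4/\kappa$, and $\lambda_m\ge\kappa/4$. If instead $f'$ is supported on the tail, let $g(t):=\int_0^t|f'|$. Cauchy--Schwarz and Hardy's inequality give
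\[
\Var_Qf\le\int g^2dQ=\int_{x_m}^12gg'\,Q([t,1])\,dt\le\frac\kappa{32}\int_{x_m}^1\frac{g\,g'}{t-x_m}\,dt\le\frac\kappa{16}\|f\|^2 .
\]
So $\lambda_{m+1}\le\kappa/16$.

\emph{The extension.} The passing fluxes form the span of $e_{m+1},\ldots,e_N$. For such a flux $J$ and any $\varphi$ supported on the head,
\begin{equation}\label{eq:angle}
|\inner\varphi J|\le\inner\varphi{K\varphi}^{1/2}\inner J{\Sigma J}^{1/2}\le\tfrac12\|\varphi\|\,\|J\| .
\end{equation}
The head of $J$ therefore has norm at most $\|J\|/2$, and $\|J\|\le2\|J_{\mathrm{tail}}\|/\sqrt3$. Restriction to the tail is thus an injective linear map between two spaces of dimension $N-m$, and hence a bijection. The gap makes the span of $e_{m+1},\ldots,e_N$ continuous in the masses, and so the inverse map is continuous too.

\emph{The decay.} Let $\varphi$ be the unit vector on edge $i$, and $k:=m-i$. The vectors $\varphi,K\varphi,\ldots,K^k\varphi$ are all supported on the head, so $\|K^k\varphi\|\le(4/\kappa)^k$. The flux $\Sigma^kJ$ passes and has norm at most $(\kappa/16)^k\|J\|$. Applying~\eqref{eq:angle} to these two vectors gives
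\[
\sqrt{\ell_i}\,|J_i|=|\inner{K^k\varphi}{\Sigma^kJ}|\le\tfrac12\,4^{-k}\|J\|\le4^{-k}\|J_{\mathrm{tail}}\|/\sqrt3 .\qedhere
\]
\end{proof}

\subsection{The Ladder}

Fix $\eta:=1/256$. A \emph{ladder} has parameters $m,n\ge1$, $r\in[1,2]$ and $u,v>0$. It is a measure $Q_L$ on points $0=x_0<\cdots<x_N\le1$, where $N:=m+n$, with $q_0\ge v$ and
\begin{align*}
\ell_i&=u\,r^i, & q_i&=v\,r^{-i} && (1\le i\le m),\\
\ell_{m+j}&=u\,2^jr^m, & Q_L([x_{m+j},1])&=\eta v\,2^{-j}r^{-m} && (1\le j\le n).
\end{align*}
Write $F_i:=Q_L([x_i,1])$. Each of the last $n$ edges has $\ell_iF_i=\eta uv$. If $r>1$, each of the first $m$ edges has $\ell_iF_i\le uv\,(r/(r-1)+\eta)\le3uv/(r-1)$. Since $\int s\,dQ_L=\sum_i\ell_iF_i$,
\begin{equation}\label{eq:mean}
n\eta uv\;\le\;\int s\,dQ_L\;\le\;\Bigl(n\eta+\frac{3m}{r-1}\Bigr)uv .
\end{equation}

\begin{lemma}[Ladder]\label{lem:ladder}
Let $Q=Q_L+Q_D$ be a probability distribution, where $Q_D$ has finite support in $(x_N,1]$ and mass at most $\eta uv$. Let $\alpha\in[-1,1]$ and $|\sigma_D|\le Q_D$. There is a unique $\sigma$ that passes for $Q$ and equals $\alpha Q_L+\sigma_D$ on $(x_m,1]$. It is affine in $\alpha$, satisfies $|\sigma|\le Q/2$ on $[0,x_m]$, and has
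\[
\Bigl|\int_{[0,x_N]}s\,d\sigma-\alpha n\eta uv\Bigr|\le4\eta uv .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:complete} to $Q$ with $\kappa=uv$; the tail now includes the edges leading to the points of $Q_D$. The first condition is immediate. Since $x_{m+j}-x_m\le2\ell_{m+j}$, we have $(t-x_m)\,Q([t,1])\le3\eta uv\le\kappa/64$, which is the second.

On the tail, the flux of $\alpha Q_L$ has squared norm at most $\sum_{i>m}\ell_iF_i^2\le\eta^2uv^2r^{-m}$. The flux of $\sigma_D$ is bounded by $\eta uv$, and $u\le r^{-m}$ because $\ell_m\le1$. So $\|J_{\mathrm{tail}}\|\le2\eta v\sqrt{ur^{-m}}$, and Lemma~\ref{lem:complete} gives
\[
|J_i|\le\tfrac2{\sqrt3}\,\eta v\,r^{-i}\,4^{i-m}\qquad(1\le i\le m).
\]
Also $|J_{m+1}|\le2\eta vr^{-m}$. Hence $|\sigma(\{x_i\})|\le4\eta vr^{-i}\le q_i/2$ for $0\le i\le m$.

Finally, $\int s\,d\sigma=\int_0^1J\,dt$. The head contributes at most $\sum_{i\le m}\ell_i|J_i|\le2\eta uv$ in absolute value. On the tail, $\alpha Q_L$ contributes exactly $\alpha n\eta uv$, and $\sigma_D$ at most $\eta uv$ in absolute value. Subtracting $\int s\,d\sigma_D$ changes the total by at most another $\eta uv$.
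\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in $O(\cdot)$ depend only on $p_*$. Let $o_g:=p_g/(1-p_g)$ and
\[
c_0:=\tfrac12\Bigl(\frac1{o_a}+\frac1{o_b}\Bigr)\le\frac1{p_*},\qquad \vartheta:=\frac{o_a-o_b}{o_a+o_b},\qquad\psi(s):=\frac{c_0\,s}{1-s}.
\]
Then $\vartheta=O(\Delta)$ and $1/(1-\vartheta)=O(1)$.

\emph{Step 1: the pooled distribution for $Y=0$.} Set
\[
n:=\Bigl\lceil\frac{6+3\vartheta m/(\eta\sqrt\Delta)}{1-\vartheta}\Bigr\rceil,\qquad
D:=n+\frac{3m}{\eta\sqrt\Delta},\qquad B:=\frac{8mD}{1-\vartheta},\qquad\xi:=\frac{p_*}{128\,mB^2}.
\]
Take a ladder with $r:=1+\sqrt\Delta$ and $v:=1/(m+2)$, choosing $u$ so that $x_N=\xi$. Let $Q_D$ put mass $\eta uv/m$ on each point $z_k:=\frac34-\frac k{4m}$, for $1\le k<m$. The points other than $x_0$ carry mass at most $(m+1)v$, so some $q_0\ge v$ makes $Q=Q_L+Q_D$ a probability distribution. By~\eqref{eq:mean}, $M:=\int s\,dQ_L$ satisfies
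\begin{equation}\label{eq:M}
\eta uv\le M\le D\eta uv,\qquad\text{and also}\qquad M\le\xi .
\end{equation}

\emph{Step 2: calibration determines the class $Y=1$.} Given $\sigma$ of total mass zero with $|\sigma|\le Q$, let $P_{0,a}:=Q+\sigma$ and $P_{0,b}:=Q-\sigma$. Define
\[
P_{1,g}(\{s\}):=\frac{s}{o_g(1-s)}\,P_{0,g}(\{s\})\qquad(0\le s<1),
\]
and put the remaining mass of $P_{1,g}$ at 1. Write $P_{1,a}=Q'+\sigma'$ and $P_{1,b}=Q'-\sigma'$. On $[0,1)$,
\begin{equation}\label{eq:prime}
\sigma'=\psi\,(\sigma-\vartheta Q),\qquad Q'=\psi\,(Q-\vartheta\sigma),\qquad(1-\vartheta)\,\psi Q\le Q'\le2\psi Q .
\end{equation}
We have $\psi(s)\le2c_0s$ on $[0,\xi]$ and $c_0\le\psi(z_k)\le3c_0$. So $Q'([0,1))\le4c_0M+6c_0\eta uv\le10c_0\xi<\frac12$, and both $P_{1,g}$ are probability distributions. The score they define is calibrated: at each value $s<1$ the odds of $Y=1$ are $s/(1-s)$, and the value 1 occurs only with $Y=1$.

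It remains to choose $\sigma$ so that $\sigma$ passes for $Q$ and $\sigma'$ passes for $Q'$. Define $y(\sigma)\in\mathbb R^m$ and $\rho>0$ by
\[
y_k(\sigma):=\sigma'([0,z_k])\quad(k<m),\qquad y_m(\sigma):=\sigma'([0,\xi]),\qquad\rho:=\frac{c_0(1-\vartheta)\,\eta uv}{2m}.
\]
By~\eqref{eq:prime}, the map $\sigma\mapsto y(\sigma)$ is affine.

\emph{Step 3: every small value of $y(\sigma)$ is reached.} Let $y\in[-\rho,\rho]^m$, and set
\[
\sigma_D(\{z_k\}):=\vartheta\,Q(\{z_k\})+\frac{y_k-y_{k+1}}{\psi(z_k)}\qquad(k<m).
\]
The choice of $\rho$ ensures $|\sigma_D|\le Q_D$. For $\alpha\in[-1,1]$, let $\sigma$ be given by Lemma~\ref{lem:ladder}. Then $\sigma'(\{z_k\})=y_k-y_{k+1}$. On $[0,\xi]$ we have $|\psi(s)-c_0s|\le2c_0\xi s$ and $|\sigma-\vartheta Q|\le2Q$. Replacing $\psi(s)$ by $c_0s$ therefore changes $y_m(\sigma)$ by at most $4c_0\xi M\le c_0\eta uv$. With Lemma~\ref{lem:ladder}, this gives
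\[
\Bigl|\frac{y_m(\sigma)}{c_0\eta uv}-\alpha n+\frac{\vartheta M}{\eta uv}\Bigr|\le5 .
\]
At $\alpha=-1$ the first fraction is at most $5-n\le-1$. At $\alpha=1$ it is at least $n-\vartheta D-5\ge1$, by~\eqref{eq:M} and the choice of $n$. Since $\rho\le c_0\eta uv$, some $\alpha$ gives $y_m(\sigma)=y_m$, and hence $y(\sigma)=y$.

Choose such a $\sigma$ at each vertex of the cube $[-\rho,\rho]^m$, and interpolate multilinearly. This yields a continuous family $\sigma_y$ with $y(\sigma_y)=y$. By convexity, each $\sigma_y$ passes for $Q$, satisfies $|\sigma_y|\le Q$, and satisfies $|\sigma_y|\le Q/2$ on $[0,x_m]$.

\emph{Step 4: a fixed point.} Let $Q'_y$ and $\sigma'_y$ correspond to $\sigma_y$. We apply Lemma~\ref{lem:complete} to $Q'_y$ after the reflection $s\mapsto1-s$, which orders its support as
\[
1,\ z_1,\ \ldots,\ z_{m-1},\ x_N,\ x_{N-1},\ \ldots,\ x_1 .
\]
The head ends at $x_N$, and the flux of $\sigma'_y$ on the head is exactly $y$. The $m$ head edges have length at least $1/(4m)$. By~\eqref{eq:prime} and $x_Nq_N\ge\eta uv$, the points $z_k$ and $x_N$ each have mass at least $2\rho$. So does the point 1, which carries more than half of the total. The first condition of the lemma thus holds with $\kappa:=\rho/(2m)$.

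The tail has length at most $\xi$ and mass at most $4c_0M\le B\rho$. Since $\xi B\rho\le\kappa/64$, the second condition holds too. The tail flux of $\sigma'_y$ has norm at most $\sqrt\xi\,B\rho$. Its unique passing extension therefore has head values $T(y)\in\mathbb R^m$ with
\[
|T_k(y)|\le\sqrt{4m\xi}\;B\rho\le\rho .
\]
So $T$ maps the cube into itself, and it is continuous by Lemma~\ref{lem:complete}. Brouwer's theorem gives $y$ with $T(y)=y$. For this $y$, the measure $\sigma'_y$ is its own passing extension, so the score passes in both outcome classes.

\emph{Step 5: the error.} In each group, $\err_g\ge(1-p_g)\,x_1P_{0,g}(\{x_1\})\ge p_*uv/2$. From $x_N=\xi$ we get $u\ge\xi\,e^{-m\sqrt\Delta}/(m+2^{n+1})$. Now $n=O(1+m\sqrt\Delta)$, $B=O(m^2/\sqrt\Delta)$, and $\log m\le m\sqrt\Delta+\log(1/\Delta)$. Hence
\[
\log(1/\err_g)=O\bigl(1+m\sqrt\Delta+\log(1/\Delta)\bigr).
\]
The term 1 is absorbed by $\log(1/\Delta)$, because $\Delta\le1-2p_*$. \qed

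\section{Proofs for Sections~\ref{sec:others} and~\ref{sec:criteria}}

\subsection{Proofs of Theorems~\ref{thm:indcal} and~\ref{thm:indsep}}\label{app:others}

\paragraph{Proof of Theorem~\ref{thm:indcal}.}
The upper bound is Theorem~\ref{thm:means}(i), since $P_g$ has mean $p_g$. For the lower bound, take a ladder of total mass one with
\[
r=1,\qquad n=\lceil\log_2(m+1)\rceil+4,\qquad u=\frac1{65(m+1)},\qquad v=\frac1{m+2}.
\]
It has $x_N\le u(m+2^{n+1})\le1$. Let $\sigma$ be given by Lemma~\ref{lem:ladder} with $Q_D=0$ and $\alpha=1$. Set $P_a:=Q+\sigma$ and $P_b:=Q-\sigma$, and let $Y=1$ with probability $S$. This score is calibrated and passes the best $m$ criteria of independence. Its base rates are the means of $P_a$ and $P_b$, so
\[
\Delta=2\int s\,d\sigma\ge2(n-4)\eta uv\ge\frac{2\eta\log_2(m+1)}{65(m+1)(m+2)}.
\]
Since $P_g\ge Q/2$ on $[0,x_m]$, we have $p_g\ge uv\,m(m+1)/4\ge1/780$. Since $x_m\le1/65$ and $P_g((x_m,1])\le\eta$, we have $p_g<1/2$. \qed

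\paragraph{Proof of Theorem~\ref{thm:indsep}.}
The law of total expectation gives $\Delta\,\omega_g=\delta-p_{\bar g}\delta_1-(1-p_{\bar g})\delta_0$, where $\bar g$ is the other group \citep{smola}. Take the inner product with $\omega_g$. Apply Lemma~\ref{lem:heat} to each of the three pairs, with $f=\omega_g$ and $\lambda=1/(4(m+1)^2)$. In terms of $x:=(m+1)^2\|\omega_g\|^2$, this gives
\[
\Delta x\le2+\log_+x .
\]
If $x>1$, the inequality $\log x\le\Delta x/2+\log(2/\Delta)-1$ yields $x\le2\log(2e/\Delta)/\Delta$. If $x\le1$, the same bound is trivial. This proves the upper bound, since $2e<6$.

For the example, let $\bar p:=(p_a+p_b)/2$ and $c(s):=\cos(\pi(m+1)s)$. In both groups, give $S$ the density $1+(1-\bar p)c$ when $Y=1$, and $1-\bar pc$ when $Y=0$. Separation holds exactly. The average of $P_a$ and $P_b$ is uniform, so the best $m$ criteria of independence are multiples of $\cos(\pi js)-1$ for $j\le m$. The difference $P_a-P_b$ has density $\Delta\,c$, which is orthogonal to them. Finally, $\omega_g'(t)=\int_t^1c(s)\,ds$ has norm $1/(\sqrt2\,\pi(m+1))$. \qed

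\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Here $\Hs$ is the space of the Gaussian kernel $k$, restricted to $[0,1]$. The reproducing property for derivatives gives $|f^{(j)}(s)|^2\le\|f\|^2\,(2j-1)!!/\beta^{2j}$. So every $f\in\Hs$ satisfies
\[
\frac{\|f^{(m+1)}\|_\infty}{(m+1)!}\le\epsilon\,\|f\|,\qquad\epsilon:=\frac{\sqrt{(2m+1)!!}}{(m+1)!\,\beta^{m+1}}.
\]

\begin{lemma}\label{lem:smooth}
If $Q$ has at least $m+2$ support points and $f\perp e_1,\ldots,e_m$, then $|f'|\le\binom{m+2}2\epsilon\,\|f\|$ on all of $[0,1]$.
\end{lemma}

\begin{proof}
Let $\pi_0,\ldots,\pi_{m+1}$ be the monic orthogonal polynomials of $Q$, and write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Their zeros are simple and lie in $[0,1]$, so $|\pi_j'|\le j$ there. Since $\pi_{m+1}$ has the least norm among monic polynomials of its degree, $\|\pi_{m+1}\|_Q\le\|s^{m+1-j}\pi_j\|_Q\le\|\pi_j\|_Q$.

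The functions $g\in\Hs$ that take a common value $c$ at the $m+1$ zeros of $\pi_{m+1}$ form a subspace of codimension at most $m$. For them, the interpolation error formula gives $|g-c|\le\epsilon\|g\|\,|\pi_{m+1}|$. Hence $\lambda_{m+1}\le\epsilon^2\|\pi_{m+1}\|_Q^2$.

Assume $\|f\|=1$, and let $h=\sum_{j\le m}b_j\pi_j$ be the projection of $f$ in $L^2(Q)$ onto polynomials of degree at most $m$. For $j\ge1$,
\[
|b_j|\le\frac{\sqrt{\Var_Qf}}{\|\pi_j\|_Q}\le\frac{\sqrt{\lambda_{m+1}}}{\|\pi_j\|_Q}\le\epsilon ,
\]
so $|h'|\le\epsilon\,m(m+1)/2$.

The function $f-h$ has at least $m+1$ distinct zeros in $[0,1]$. Otherwise, its product with a suitable polynomial of degree at most $m$ would be positive outside at most $m$ points, contradicting orthogonality. By Rolle's theorem, $(f-h)'$ has $m$ distinct zeros, and its $m$th derivative is $f^{(m+1)}$. The interpolation error formula now gives $|(f-h)'|\le\|f^{(m+1)}\|_\infty/m!\le(m+1)\epsilon$. Adding the two bounds proves the lemma.
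\end{proof}

Let $w(s):=k(s,\frac12)$, so that $w\ge e^{-1/(8\beta^2)}$ on $[0,1]$. The functions $w$ and $(s-\frac12)w/\beta$ are orthonormal in $\Hs$. Hence $g_0:=sw$ and $g_1:=(1-s)w$ both have norm $\sqrt{\beta^2+1/4}$. We claim that for $y=0,1$,
\begin{equation}\label{eq:ratio}
\Bigl|\int g_y\,d(P_{y,a}-P_{y,b})\Bigr|\le\gamma_m\int g_y\,d(P_{y,a}+P_{y,b}).
\end{equation}
If the pooled distribution of class $y$ has at most $m+1$ support points, its covariance operator has rank at most $m$. Then $\delta_y$ lies in the range of this operator and is orthogonal to it, so the left side is zero. Otherwise, let $f$ be the component of $g_y$ orthogonal to the best $m$ criteria. The left side is unchanged if we replace $g_y$ by $f-f(y)$. Lemma~\ref{lem:smooth} gives
\[
|f(s)-f(y)|\le\binom{m+2}2\epsilon\,\|g_y\|\,|s-y|\le\gamma_m\,g_y(s),
\]
which proves~\eqref{eq:ratio}.

Let $W_g:=\E[S(1-S)w(S)\mid G=g]$. By calibration, the integral of $g_0$ under $P_{0,g}$ is $W_g/(1-p_g)$, and that of $g_1$ under $P_{1,g}$ is $W_g/p_g$. Since $\gamma_m<\Delta$, \eqref{eq:ratio} and Lemma~\ref{lem:gap} force $W_a=W_b=0$. So $S\in\{0,1\}$, and calibration gives $S=Y$ almost surely. \qed

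\subsection{Proofs of Propositions~\ref{prop:thresholds} and~\ref{prop:suff}}\label{app:rest}

\paragraph{Proof of Proposition~\ref{prop:thresholds}.}
Choose $\logit t_j=(j-\frac{m+1}2)\Lambda$. For a score that passes, the bin $(t_j,t_{j+1}]$ has the same probability $\nu_y$ in both groups given $Y=y$. Suppose $\nu_0+\nu_1>0$. By calibration, the fraction of positive outcomes in the bin lies in $(t_j,t_{j+1}]$ in each group. Hence $\nu_0,\nu_1>0$, and the logit of this fraction is $\logit p_g+\log(\nu_1/\nu_0)$. These two logits differ by $\Lambda$, yet both lie in a half-open interval of length $\Lambda$, a contradiction. All such bins are therefore empty, and $|\logit S|\ge(m-1)\Lambda/2$. The upper bound follows from~\eqref{eq:cal} and $s(1-s)\le e^{-|\logit s|}$.

Conversely, take any $m$ thresholds, and let $W:=(m+1)\Lambda/2+1$. Some interval $[z,z+\Lambda]\subset[-W,W]$ contains none of their logits. Choose $\nu_0,\nu_1\in(0,1]$ with $\max(\nu_0,\nu_1)=1$ and $\log(\nu_1/\nu_0)=z-\logit p_b$. Give a fraction $\nu_y$ of class $y$ the score with logit $z$ in group $b$, and the score with logit $z+\Lambda$ in group $a$. Give everyone else $S=Y$. This score is calibrated and passes. In group $g$, it takes an interior value $s$ with probability at least $\min(p_g,1-p_g)$, and $s(1-s)\ge e^{-W}/4$. The lower bound follows from~\eqref{eq:cal}. \qed

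\paragraph{Proof of Proposition~\ref{prop:suff}.}
Let $0<\xi\le1/8$. In each outcome class, give a fraction $1-\varepsilon$ of group $a$ the score $\frac12+\xi$, and the same fraction of group $b$ the score $\frac12-\xi$. The remaining individuals with $Y=0$ receive one of $m+1$ equally spaced values from $0$ to $\frac12-2\xi$, each with pooled mass $\varepsilon/(m+1)$ within that class.

For small $\xi$, Lemma~\ref{lem:complete} applies to this class with $\kappa=\varepsilon/(4m(m+1))$. The prescribed tail flux has norm at most $\sqrt{2\xi}$ and vanishes on edge $m+1$. Its passing extension $\sigma$ therefore tends to zero on the $m+1$ values as $\xi\to0$. For small $\xi$ we thus have $|\sigma|\le Q$, and we take $P_{0,a},P_{0,b}:=Q\pm\sigma$. Treat the class $Y=1$ in the same way, with values from $1$ down to $\frac12+2\xi$.

The score passes in both classes. It satisfies sufficiency with $f=0$ on the low values, $f(\frac12-\xi)=p_b$, $f(\frac12+\xi)=p_a$, and $f=1$ on the high values. \qed

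\end{document}
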